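\documentclass[preprint,3p,authoryear]{elsarticle}

\usepackage{amsmath,amssymb}

\newcommand{\bE}{\mathrm{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\corr}{\mathrm{Corr}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\newtheorem{condition}{Condition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newproof{proof}{Proof}

\begin{document}

\begin{frontmatter}

\title{An elementary proof of the null limit of the graph-based test for multivariate paired data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Matched studies and paired designs often produce data with many variables and relatively few pairs. Zhang, Chen and Zhou proposed a test for such data that counts within-sample edges in a similarity graph. Its calibration rests on their theorem that the two edge counts are jointly asymptotically Gaussian, which they proved through an enumeration of edge configurations and Stein's method for locally dependent sums. We give a short proof that needs neither. The counts are quadratic polynomials in independent random signs, and we compute their limiting characteristic function by deleting one term at a time. No moment beyond the second is used, and no central limit theorem or normal approximation bound is quoted. The argument requires only that the maximum degree be small compared with the standard deviations, which is weaker than the original conditions.
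\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Paired observations arise when treated subjects are matched to controls and when each subject is measured on two occasions. In both cases, a natural null hypothesis is that the two members of a pair are exchangeable. Any statistic can be calibrated under this hypothesis by swapping observations within pairs, but a limiting distribution makes the resampling unnecessary. It is therefore useful to have a transparent account of when and why such a limit holds.

Graph-based tests compare two samples through the edges of a similarity graph on the pooled observations. \citet{friedman1979} used the number of between-sample edges, and \citet{chen2017} combined the two within-sample counts. More recently, \citet{zhu2024} weakened the conditions under which these unpaired statistics have their usual limits. For paired data, \citet{zhang2020} studied the two within-sample counts under random within-pair swaps. Their main result, Theorem~3 of that paper, is that the counts are jointly asymptotically Gaussian, so that the test statistic has a $\chi_2^2$ limit. They obtain the covariance matrix by classifying pairs of edges. They then obtain normality from Theorem~3.4 of \citet{chen2005}, a bound for locally dependent sums proved by Stein's method.

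Another route starts from the known fact that within-sample edge counts under independent fair labels are quadratic polynomials in random signs \citep[see, e.g.,][]{bhattacharya2017,athreya2026}. Normal limits for quadratic forms were established by \citet{dejong1987}, among others. For random signs, \citet{chatterjee2008} and \citet{nourdin2010} gave error bounds, and \citet{zheng2019} treated joint convergence. These results are more general than what is needed here. However, a short deduction from them leaves the main work inside the quoted theorem.

In this paper, we prove the limit directly. The contributions are as follows:
\begin{enumerate}
\item A self-contained proof: We bound the characteristic function of a quadratic polynomial in signs by deleting its terms one at a time (Proposition~\ref{prop:key}). The error in each step is found by averaging over two signs and using $|\sin x|\le |x|$. The limit theorem follows from this bound and L\'evy's continuity theorem.
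\item A simpler hypothesis: The original condition on the first and second neighborhoods of every edge enters only through a bound on the maximum degree. The same proof thus covers much denser graphs.
\end{enumerate}

The ingredients have earlier sources. Changing one summand at a time goes back to \citet{lindeberg1922}, and \citet{mcleish1974} used a product expansion of the exponential for dependent summands. The identity $e^{\im a\chi}=\cos a+\im\chi\sin a$ for $\chi=\pm1$ is the imaginary version of the first step in the high-temperature expansion of the Ising model \citep{waerden1941}. \citet{duenez2004} removed and added single edges to bound quadratic exponential sums over signs. We have not seen these ideas combined as in Proposition~\ref{prop:key}. The novelty we claim lies in this proof, and not in the asymptotic normality of such polynomials.

Section~\ref{sec:method} expresses the statistic in terms of signs and states the limit theorem. Section~\ref{sec:discuss} discusses the scope of the argument, and Section~\ref{sec:conclude} concludes. \ref{app:example} contains an example clarifying the statement, and \ref{app:proof} contains the proof.

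\section{The paired test statistic in terms of random signs}\label{sec:method}

Consider $n$ pairs, and label the $N=2n$ observations so that pair $j$ consists of nodes $j$ and $j+n$. Write $u^*$ for the partner of node $u$. Under the \emph{paired-comparison permutation null distribution}, each pair independently sends a uniformly chosen member to sample 1 and the other member to sample 2. All probabilities and moments refer to this distribution.

For each $N$, let $G$ be a fixed simple undirected graph on the nodes. Let $R_1$ and $R_2$ count the edges with both endpoints in sample 1 and in sample 2, respectively. With $R=(R_1,R_2)^\top$ and $\Sigma_R=\var(R)$, the statistic of \citet{zhang2020} is
\[
D=(R-\bE R)^\top\Sigma_R^{-1}(R-\bE R).
\]

\subsection{Analytic expressions for the edge counts}\label{sec:expression}

An edge $(u,u^*)$ never contributes to either count. Let $G_1$ be the set of the remaining edges, and let $|G_{1,u}|$ be the degree of node $u$ in $G_1$. Among unordered pairs of edges of $G_1$, let $C_1$ count those of the form $\{(u,v),(u^*,v^*)\}$, and let $C_2$ count those of the form $\{(u,v),(u,v^*)\}$.

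Set $\eps_u=1$ if node $u$ is in sample 1 and $\eps_u=-1$ otherwise. Then $\eps_1,\ldots,\eps_n$ are independent uniform signs, and $\eps_{u^*}=-\eps_u$. With $x_{uv}$ the indicator of $(u,v)\in G_1$, define for distinct $j,k\le n$
\[
b_j=|G_{1,j}|-|G_{1,j^*}|,\qquad w_{jk}=w_{kj}=x_{jk}+x_{j^*k^*}-x_{jk^*}-x_{j^*k},
\]
and put
\[
L=\sum_{j=1}^n b_j\eps_j,\qquad Q=\sum_{1\le j<k\le n}w_{jk}\eps_j\eps_k.
\]

\begin{theorem}\label{th:expression}
The edge counts satisfy
\begin{equation}\label{eq:rep}
4R_1=|G_1|+Q+L,\qquad 4R_2=|G_1|+Q-L.
\end{equation}
The variables $L$ and $Q$ have mean zero, are uncorrelated, and have variances
\[
\sigma_L^2=\sum_{j=1}^n(|G_{1,j}|-|G_{1,j^*}|)^2,\qquad \sigma_Q^2=|G_1|+2C_1-2C_2.
\]
\end{theorem}

\begin{remark}
Each count therefore has mean $|G_1|/4$ and variance $(\sigma_Q^2+\sigma_L^2)/16$, and $\cov(R_1,R_2)=(\sigma_Q^2-\sigma_L^2)/16$. This recovers Theorem~1 of \citet{zhang2020}.
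\end{remark}

\begin{proof}
An edge $(u,v)$ contributes $(1+\eps_u)(1+\eps_v)$ to $4R_1$ and $(1-\eps_u)(1-\eps_v)$ to $4R_2$. Summing over $G_1$ and using $\eps_{j^*}=-\eps_j$ gives \eqref{eq:rep}. The monomials $\eps_j$ $(j\le n)$ and $\eps_j\eps_k$ $(j<k\le n)$ have mean zero and are orthonormal. Hence $L$ and $Q$ are centered and uncorrelated, with variances $\sum_jb_j^2$ and $\sum_{j<k}w_{jk}^2$. Finally,
\[
w_{jk}^2=(x_{jk}+x_{j^*k^*}+x_{jk^*}+x_{j^*k})+2(x_{jk}x_{j^*k^*}+x_{jk^*}x_{j^*k})-2(x_{jk}+x_{j^*k^*})(x_{jk^*}+x_{j^*k}),
\]
and the three terms sum over $j<k$ to $|G_1|$, $2C_1$ and $-2C_2$. \qed
\end{proof}

When $\sigma_Q$ and $\sigma_L$ are positive, let $D_m=Q/\sigma_Q$ and $D_s=L/\sigma_L$. These are the standardized versions of $R_1+R_2$ and $R_1-R_2$. By Theorem~\ref{th:expression}, $R-\bE R=M(D_m,D_s)^\top$ for an invertible matrix $M$, and $\Sigma_R=MM^\top$. Thus $D$ is well defined, and we recover the decomposition in Proposition~1 of \citet{zhang2020}:
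\begin{equation}\label{eq:D}
D=D_m^2+D_s^2.
\end{equation}
Likewise, the standardized counts $W_\ell=(R_\ell-\bE R_\ell)/\sqrt{\var(R_\ell)}$, $\ell=1,2$, satisfy
\begin{equation}\label{eq:W}
\begin{pmatrix}W_1\\W_2\end{pmatrix}
=\sqrt{\frac{1+r_N}{2}}\,D_m\begin{pmatrix}1\\1\end{pmatrix}
+\sqrt{\frac{1-r_N}{2}}\,D_s\begin{pmatrix}1\\-1\end{pmatrix},
\qquad r_N=\corr(R_1,R_2)=\frac{\sigma_Q^2-\sigma_L^2}{\sigma_Q^2+\sigma_L^2}.
\end{equation}

\subsection{Asymptotics}\label{sec:asym}

For $e=(u,v)\in G_1$, let $A_e$ be the set of edges of $G_1$ with an endpoint in $\{u,u^*,v,v^*\}$, and let $B_e=\bigcup_{f\in A_e}A_f$. We write $a\asymp b$ when $a/b$ is eventually bounded away from zero and infinity. \citet{zhang2020} denote this relation by $a=O(b)$, and they assume the following for some $\gamma>0$.

\begin{condition}\label{cond1}
$\sum_{e\in G_1}|A_e||B_e|=o(N^{1.5\gamma})$.
\end{condition}
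\begin{condition}\label{cond2}
$\sum_{j=1}^n(|G_{1,j}|-|G_{1,j^*}|)^2\asymp N^\gamma$, that is, $\sigma_L^2\asymp N^\gamma$.
\end{condition}
\begin{condition}\label{cond3}
$|G_1|+2C_1-2C_2\asymp N^\gamma$, that is, $\sigma_Q^2\asymp N^\gamma$.
\end{condition}

\begin{remark}\label{rem:degree}
Let $\Delta=\max_{j\le n}(|G_{1,j}|+|G_{1,j^*}|)$ be the largest number of edges of $G_1$ that touch one pair. If $e$ is one of the $\Delta$ edges touching a maximizing pair, then $A_e$ and $B_e$ both contain all of these edges. Therefore
\begin{equation}\label{eq:cube}
\Delta^3\le\sum_{e\in G_1}|A_e||B_e|;
\end{equation}
similar comparisons for unpaired data appear in \citet{zhu2024}. Conditions~\ref{cond1}--\ref{cond3} thus imply
\begin{equation}\label{eq:degree}
\Delta/\sigma_Q\to0\quad\text{and}\quad\Delta/\sigma_L\to0.
\end{equation}
\end{remark}

\begin{theorem}\label{th:asym}
Assume Conditions~\ref{cond1}--\ref{cond3}, and let $N\to\infty$.
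\begin{enumerate}
\item[(a)] $(D_m,D_s)^\top$ converges in distribution to $\cN_2(0,I_2)$. This remains true under \eqref{eq:degree} alone.
\item[(b)] We have $\limsup|r_N|<1$. If $r_N\to r$, along the whole sequence or along a subsequence, then along that sequence
\[
\begin{pmatrix}W_1\\W_2\end{pmatrix}\longrightarrow
\cN_2\left(\begin{pmatrix}0\\0\end{pmatrix},\begin{pmatrix}1&r\\r&1\end{pmatrix}\right)\quad\text{in distribution.}
\]
\end{enumerate}
\end{theorem}

We prove this theorem in \ref{app:proof}. Part (a), identity \eqref{eq:D} and the continuous mapping theorem give the calibration of the test.

\begin{corollary}\label{cor:chi}
Under Conditions~\ref{cond1}--\ref{cond3}, or under \eqref{eq:degree} alone, $D\to\chi_2^2$ in distribution.
\end{corollary}

\begin{remark}\label{rem:limit}
Part (b) is Theorem~3 of \citet{zhang2020}, while Corollary~\ref{cor:chi} and part (a) contain their Corollaries~1 and~2. Their proof works with $\lim r_N$, whose existence is left implicit in their statement. Making it explicit loses nothing: since $r_N$ is bounded, part (b) shows that $(W_1,W_2)$ has a limit in distribution if and only if $r_N$ converges. \ref{app:example} shows that the three conditions allow $r_N$ to oscillate. Part (a) and Corollary~\ref{cor:chi} hold whether or not it does.
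\end{remark}

\section{Discussion}\label{sec:discuss}

\subsection{Comparison with other proofs}

Stein's method requires a solution of the Stein equation and bounds on its derivatives. The local-dependence version used by \citet{zhang2020} then estimates third-order moments over two layers of neighborhoods. The version in Proposition~3.1 of \citet{chatterjee2008} estimates third moments and the variance of an auxiliary quadratic form. A martingale proof must show that a random quadratic variation concentrates.

None of these steps occurs in \ref{app:proof}. Every monomial has square one, so deleting it produces the nonrandom factor $\cos a$, and there is no random variance to control. The remainder is a product of three sines, and its size is governed by second moments. On the other hand, Stein's method yields Wasserstein bounds and applies well beyond random signs, whereas our estimate concerns only the characteristic function.

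\subsection{Denser graphs}

Assumption \eqref{eq:degree} is strictly weaker than Conditions~\ref{cond1}--\ref{cond3}. For example, let $G_1$ be a $d$-regular graph on the nodes $1,\ldots,n$, with $d\ge1$. Then $\Delta=d$, $\sigma_Q^2=nd/2$ and $\sigma_L^2=nd^2$. Hence \eqref{eq:degree} holds whenever $d=o(n)$, while Conditions~\ref{cond2} and~\ref{cond3} together force $d$ to be bounded.

The ratios in \eqref{eq:degree} cannot merely be assumed bounded. They are bounded when $d=n-1$, but then $Q=\{(\sum_{j\le n}\eps_j)^2-n\}/2\ge-n/2$. So $D_m\ge-1$, and $D_m$ has no standard normal limit.

\subsection{The degenerate case}

When $\Sigma_R$ is nearly singular, \citet{zhang2020} recommend the statistic $W_1^2$. Its limit follows from the same estimate. For fixed $t$, apply Proposition~\ref{prop:key} to $tW_1=t(Q+L)/(\sigma_Q^2+\sigma_L^2)^{1/2}$ with $\rho=2|t|\Delta/(\sigma_Q^2+\sigma_L^2)^{1/2}$. By \eqref{eq:cube}, $\rho\to0$ under Condition~\ref{cond1} together with either Condition~\ref{cond2} or Condition~\ref{cond3}. Then $\bE e^{\im tW_1}\to e^{-t^2/2}$, and so $W_1^2\to\chi_1^2$ in distribution.

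\section{Conclusion}\label{sec:conclude}

Under within-pair swaps, the centered sum of the two edge counts is a quadratic form in independent signs, and their difference is a linear form. Orthogonality gives their moments, and deleting one term at a time gives their joint Gaussian limit. This establishes the null limits of \citet{zhang2020} by elementary means and shows that a condition on the maximum degree is enough to calibrate their test.

\appendix
\gdef\thesection{Appendix \Alph{section}}

\section{An example in which the correlation does not converge}\label{app:example}

For odd $n\ge3$, let the edges of $G$ be $(1,2),(2,3),\ldots,(n-1,n)$, so that $\sigma_Q^2=n-1$ and $\sigma_L^2=4n-6$. For even $n$, let them be $(1,2),(3,4),\ldots,(n-1,n)$, so that $\sigma_Q^2=n/2$ and $\sigma_L^2=n$. In both cases $|A_e|\le3$ and $|B_e|\le5$, and Conditions~\ref{cond1}--\ref{cond3} hold with $\gamma=1$. However, $r_N\to-3/5$ along odd $n$, while $r_N=-1/3$ for even $n$. By Theorem~\ref{th:asym}(b), $(W_1,W_2)$ has different Gaussian limits along these two subsequences.

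\section{Proof of Theorem \ref{th:asym}}\label{app:proof}

We first prove a finite-sample inequality. Here $\im=\sqrt{-1}$.

\begin{proposition}\label{prop:key}
Let $\eps_1,\ldots,\eps_n$ be independent uniform signs, and let
\[
S=\sum_ja_j\eps_j+\sum_{j<k}a_{jk}\eps_j\eps_k
\]
have real coefficients, with $a_{kj}=a_{jk}$. If $|a_j|+\sum_{k\ne j}|a_{jk}|\le\rho$ for every $j$, then
\[
\delta(S):=\bigl|\bE e^{\im S}-e^{-\var(S)/2}\bigr|\le\Bigl(\rho+\frac{\rho^2}{8}\Bigr)\var(S).
\]
\end{proposition}

\begin{proof}
Put $v_j=a_j^2+\sum_{k\ne j}a_{jk}^2$. By orthonormality, $\var(S)$ is the sum of the squared coefficients, so $\sum_jv_j\le2\var(S)$.

Delete the terms of $S$ one at a time, quadratic terms first. Consider a step from $T+a\chi$ to $T$, where $\chi$ is the deleted monomial. Since $\chi=\pm1$,
\[
\bE e^{\im(T+a\chi)}=\cos a\;\bE e^{\im T}+\im\sin a\;\bE(\chi e^{\im T}).
\]
Moreover, $\var(T+a\chi)=\var(T)+a^2$, and both $\cos a$ and $e^{-a^2/2}$ lie between $1-a^2/2$ and $1-a^2/2+a^4/8$. Hence
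\begin{equation}\label{eq:step}
\delta(T+a\chi)\le\delta(T)+\frac{a^4}{8}+|a|\,\bigl|\bE(\chi e^{\im T})\bigr|.
\end{equation}

If $\chi=\eps_j$, then no quadratic terms remain. So $T$ is independent of $\eps_j$, and $\bE(\chi e^{\im T})=0$.

If $\chi=\eps_j\eps_k$, then $T$ has no $\eps_j\eps_k$ term. So $T=\eps_jU+\eps_kV+H$, where $U$, $V$ and $H$ depend only on the other $n-2$ signs. Here $U=a_j+\sum_la_{jl}\eps_l$, with the sum over those $l$ for which $\eps_j\eps_l$ has not been deleted. Thus $\bE U^2\le v_j$, and likewise $\bE V^2\le v_k$. Averaging over $\eps_j$ and $\eps_k$ first, and using $\bE(\eps_je^{\im x\eps_j})=\im\sin x$, we obtain
\[
\bigl|\bE(\chi e^{\im T})\bigr|=\bigl|\bE(e^{\im H}\sin U\sin V)\bigr|\le\bE|UV|\le\frac{v_j+v_k}{2}.
\]

Now sum \eqref{eq:step} over all steps. Since $\delta(0)=0$ and every coefficient satisfies $a^4\le\rho^2a^2$,
\[
\delta(S)\le\frac{\rho^2}{8}\var(S)+\frac12\sum_jv_j\sum_{k\ne j}|a_{jk}|\le\Bigl(\frac{\rho^2}{8}+\rho\Bigr)\var(S),
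\]
as claimed. \qed
\end{proof}

We now deduce Theorem~\ref{th:asym}. We use L\'evy's continuity theorem: random vectors converge in distribution to $Z$ if their characteristic functions converge pointwise to that of $Z$.

\begin{proof}
For (a), it suffices by Remark~\ref{rem:degree} to assume \eqref{eq:degree}. Fix $s,t\in\mathbb{R}$ and take
\[
S=sD_m+tD_s=sQ/\sigma_Q+tL/\sigma_L,
\]
which has variance $s^2+t^2$. By definition, $|b_j|\le\Delta$ and $\sum_{k\ne j}|w_{jk}|\le\Delta$. So Proposition~\ref{prop:key} applies with
\[
\rho=|s|\Delta/\sigma_Q+|t|\Delta/\sigma_L\to0.
\]
Therefore $\bE e^{\im(sD_m+tD_s)}\to e^{-(s^2+t^2)/2}$, which proves (a).

For (b), Conditions~\ref{cond2} and~\ref{cond3} give $\sigma_Q^2\asymp\sigma_L^2$, and hence $\limsup|r_N|<1$. If $r_N\to r$, the coefficients in \eqref{eq:W} converge. By (a) and Slutsky's theorem, $(W_1,W_2)^\top$ then converges to a centered Gaussian vector with unit variances and covariance $(1+r)/2-(1-r)/2=r$. \qed
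\end{proof}

\begin{thebibliography}{99}

\bibitem[Athreya et~al.(2026)]{athreya2026}
Athreya, S., Bhattacharya, B.B., Dahiya, Y., Das, K., Ghoshal, S., Maniyar, S., Roy, E.S., 2026. Third and fourth moment phenomena for monochromatic edges and applications to graph-based two-sample tests. arXiv:2610.29215.

\bibitem[Bhattacharya et~al.(2017)]{bhattacharya2017}
Bhattacharya, B.B., Diaconis, P., Mukherjee, S., 2017. Universal limit theorems in graph coloring problems with connections to extremal combinatorics. Annals of Applied Probability 27, 337--394.

\bibitem[Chatterjee(2008)]{chatterjee2008}
Chatterjee, S., 2008. A new method of normal approximation. Annals of Probability 36, 1584--1610.

\bibitem[Chen and Friedman(2017)]{chen2017}
Chen, H., Friedman, J.H., 2017. A new graph-based two-sample test for multivariate and object data. Journal of the American Statistical Association 112, 397--409.

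\bibitem[Chen and Shao(2005)]{chen2005}
Chen, L.H.Y., Shao, Q.-M., 2005. Stein's method for normal approximation, in: An Introduction to Stein's Method. Singapore University Press and World Scientific, pp. 1--59.

\bibitem[de~Jong(1987)]{dejong1987}
de Jong, P., 1987. A central limit theorem for generalized quadratic forms. Probability Theory and Related Fields 75, 261--277.

\bibitem[Due\~nez et~al.(2004)]{duenez2004}
Due\~nez, E., Miller, S.J., Straubing, H., Roy, A., 2004. Incomplete quadratic exponential sums in several variables. arXiv:math/0412063.

\bibitem[Friedman and Rafsky(1979)]{friedman1979}
Friedman, J.H., Rafsky, L.C., 1979. Multivariate generalizations of the Wald--Wolfowitz and Smirnov two-sample tests. Annals of Statistics 7, 697--717.

\bibitem[Lindeberg(1922)]{lindeberg1922}
Lindeberg, J.W., 1922. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. Mathematische Zeitschrift 15, 211--225.

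\bibitem[McLeish(1974)]{mcleish1974}
McLeish, D.L., 1974. Dependent central limit theorems and invariance principles. Annals of Probability 2, 620--628.

\bibitem[Nourdin et~al.(2010)]{nourdin2010}
Nourdin, I., Peccati, G., Reinert, G., 2010. Stein's method and stochastic analysis of Rademacher functionals. Electronic Journal of Probability 15, 1703--1742.

\bibitem[van~der Waerden(1941)]{waerden1941}
van der Waerden, B.L., 1941. Die lange Reichweite der regelm\"assigen Atomanordnung in Mischkristallen. Zeitschrift f\"ur Physik 118, 473--488.

\bibitem[Zhang et~al.(2020)]{zhang2020}
Zhang, J., Chen, H., Zhou, X.-H., 2020. A new non-parametric test for multivariate paired data from pair matching or paired designs. arXiv:2007.01497. Results are numbered as in the 2026 revision.

\bibitem[Zheng(2019)]{zheng2019}
Zheng, G., 2019. A Peccati--Tudor type theorem for Rademacher chaoses. ESAIM: Probability and Statistics 23, 874--892.

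\bibitem[Zhu and Chen(2024)]{zhu2024}
Zhu, Y., Chen, H., 2024. Limiting distributions of graph-based test statistics on sparse and dense graphs. Bernoulli 30, 770--796.

\end{thebibliography}

\end{document}
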